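# GradMA-L: Gradient-Memory-based Federated Learning with an Optimal Trade-off between Convergence and Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

GradMA is a federated learning method that counters forgetting by projecting each update onto constraints built from memorized gradients. Its convergence theorem assumes bounded heterogeneity and small projection errors, and gives no bound on forgetting. We propose a variant, GradMA-L, whose analysis needs only $L$-smooth local losses and an initial gap of at most $\Delta$. Suppose that $S$ of $N$ workers are sampled per round, and that the $k$ worst-affected workers may forget at most $\delta\le\Delta$ on average. For sufficiently small $\epsilon$, GradMA-L makes the projected gradient $\epsilon$-small in
$$O\left(\Big(1+\frac{N}{S\sqrt k}\Big)\frac{L\Delta^2}{\delta\epsilon^2}\right)$$
rounds. We prove a matching lower bound, for every $S$ and $k$, against all randomized algorithms that make a constant number of local queries per round. The full gradient obeys the same bound up to a floor, which we show is unavoidable under the forgetting budget. Without a budget, the floor disappears and the optimal unconstrained rate is recovered.

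## 1. Introduction

Federated Learning (FL) [2] trains one model on data that remain with $N$ workers. In the cross-device setting, only $S\ll N$ workers are active in a round. The others, called stragglers, may hold very different data, so an update that helps the active workers can undo what the model has learned for the rest. This is the federated form of catastrophic forgetting.

Luo, Li, Lan and Gao [1] address it with GradMA. Their server memorizes past updates and solves a quadratic program (QP) to find a direction that conflicts with none of them. Their workers solve a similar QP in each of $I$ local steps. Theorem 1 of [1] states that, for suitable learning rates $\eta_l,\eta_g$ and momentum $\beta_1$,
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{8(1-\beta_1)\Delta}{I\eta_g\eta_lT}+C_1\varepsilon_l^2+C_2\varepsilon_g^2+C_3\rho^2. \tag{1}$$
Here $\rho$ bounds the heterogeneity, and $\varepsilon_l,\varepsilon_g$ bound the corrections made by the two QPs. If these corrections vanish fast enough as $T$ grows, the rate is $O(\sqrt{I/(ST)}+1/T)$.

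Two difficulties remain. First, the corrections depend on the instance and need not be small. We give an example on which GradMA never leaves a non-stationary point. Second, (1) treats the projection only as an error and says nothing about forgetting. Variance-reduced methods attain the better rate $(1+\sqrt N/S)L\Delta/T$ [6, 7], but their forgetting can be arbitrarily large for fixed $L$ and $\Delta$.

We determine how fast FL can converge when forgetting is limited. Our contributions are as follows.

- We design GradMA-L, where L stands for ledger. It relaxes each memorized constraint according to its age, records the loss increase that this permits, and charges that increase to later updates.
- We prove an $O(1/T)$ rate with no assumption on heterogeneity or QP errors. The same run bounds the forgetting of the $k$ worst-affected workers along the whole trajectory, for all $k$ at once (Theorem 1).
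- We prove that the rate (Theorem 2) and the floor on the full gradient (Proposition 1) are optimal up to constants.

The following table compares the guarantees for exact local gradients.

| Method | Extra assumptions | Squared stationarity | Forgetting bound |
|---|---|---|---|
| GradMA [1] | bounded heterogeneity, vanishing QP errors | $\sqrt{I/(ST)}+1/T$ | none |
| SCAFFOLD-M-VR [6] | none | $\big(1+\frac{\sqrt N}S\big)\frac{L\Delta}T$ | none |
| GradMA-L, for $T\ge N^2/S$ | none | $\Big(1+\frac{\sqrt N}S+\big(1+\frac N{S\sqrt k}\big)\frac\Delta\delta\Big)\frac{L\Delta}T$ | any $\delta\in(0,\infty]$ |

The last row uses the measure (2) below, which is the ordinary gradient norm when $\delta=\infty$.

## 2. Related Work

**FL with Heterogeneity and Partial Participation.** SCAFFOLD [3] uses control variates, while MIFA [4] and FedVARP [5] reuse updates stored at the server. Cheng et al. [6] obtain the factor $1+N^{2/3}/S$ with momentum, and $1+\sqrt N/S$ when workers evaluate gradients at two models. ZeroSARAH [7] and SLEDGE [8] reach the $\sqrt N$ dependence without periodic full gradients. Peng et al. [9] prove that this dependence is optimal for individually smooth losses, and Zhou et al. [10] prove a lower bound for parallel queries. Our gradient estimator is a reweighted form of ZeroSARAH, and our lower bound is a reduction from [9, 10].

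**Non-conflicting Updates.** Common descent methods converge to Pareto stationarity when all gradients are available at each step [11, 12, 13]. Related constraints appear in distributed learning in [14, 15, 16], and FedFV [17] uses stored gradients of absent workers. Running a full-information method under random participation costs order $(N/S)\log N$ rounds per step. For average forgetting, we reduce this factor to $1+\sqrt N/S$. We are not aware of earlier matching bounds on convergence and forgetting under partial participation.

**Continual Learning and Constrained Control.** The projection in GradMA comes from GEM [18]. Our forgetting measure is the loss version of the one in [19]. We also borrow two general ideas: virtual queues with a drift-plus-penalty potential [20], and the optimistic widening of uncertain constraints [21]. Our contribution is a way of combining them with stale gradients that needs no bound on local gradients or QP multipliers.

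## 3. Preliminaries

We minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$. In round $t$, the active set $\mathcal S_t$ is a uniformly random $S$-subset of $[N]$, independent of the past. As in the analysis of [1], local evaluations are exact. We write $p=S/N$, $\tau=N/S$ and $u_+=\max\{u,0\}$.

**Stationarity.** For a slack $\kappa\in[0,\infty]$, let
$$\mathcal G_\kappa(x)=\max\big\{\langle\nabla f(x),m\rangle:\ \|m\|\le1,\ \langle\nabla f_i(x),m\rangle\ge-\kappa\ \ \forall i\big\}. \tag{2}$$
This is the fastest rate at which $f$ can decrease while no local loss increases at a rate above $\kappa$. Clearly $\mathcal G_0\le\mathcal G_\kappa\le\mathcal G_\infty=\|\nabla f\|$.

Let $\mathrm{QP}(x)$ be the projection of $\nabla f(x)$ onto the cone $\{m:\langle\nabla f_i(x),m\rangle\ge0\ \forall i\}$. This is the server QP of GradMA with current gradients as input. Its correction $\mathcal E(x)=\|\nabla f(x)-\mathrm{QP}(x)\|$ is the exact-gradient counterpart of the quantity bounded by $\varepsilon_g$ in (1). The orthogonal decomposition along a cone and its polar gives
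$$\mathcal G_0(x)=\|\mathrm{QP}(x)\|=\min_{\mu\ge0}\Big\|\nabla f(x)+\sum_i\mu_i\nabla f_i(x)\Big\|,\qquad \|\nabla f(x)\|^2=\mathcal G_0(x)^2+\mathcal E(x)^2. \tag{3}$$
In particular, $\mathcal G_0(x)\le\epsilon$ implies that $x$ is $\epsilon$-Pareto stationary.

**Forgetting.** Let $\mathrm{top}_k$ denote the mean of the $k$ largest entries of a vector. For iterates $x_0,\dots,x_T$, define
$$F_{i,t}=f_i(x_t)-\min_{s\le t}f_i(x_s),\qquad \mathcal F_k=\max_{t\le T}\ \mathrm{top}_k(F_{1,t},\dots,F_{N,t}).$$
Thus $\mathcal F_1$ concerns the worst worker and $\mathcal F_N$ the average worker. Stragglers count in every round.

Our lower bounds charge only the output $\hat x$, through $\mathcal F_k^{\rm out}=\mathrm{top}_k\big((f_i(\hat x)-f_i(x_0))_+\big)_{i\le N}$. This is at most $\mathcal F_k$ when $\hat x$ is an iterate.

## 4. Proposed Approach: GradMA-L

For each worker $i$, the server stores its latest gradient $D[i]$, the age $a_i$ of that gradient, a predicted loss $\ell_i$, and a debt $q_i\ge0$. Workers keep no state.

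**Algorithm 1 (GradMA-L).** Input: $x_0$, $T$, step length $\eta$, slack $\kappa$, weight $\lambda$.

1. Broadcast $x_0$ until every worker has answered. Set $D[i]=\nabla f_i(x_0)$, $\ell_i=f_i(x_0)$, $a_i=q_i=0$ and $h=0$.
2. For $t=0,\dots,T-1$:
   - **(a)** Put $v_t=h+\frac1N\sum_iD[i]$. Find the value $\gamma_t$ and a maximizer $(m_t,\sigma_t)$ of the convex program
$$\max_{m\in\mathbb R^d,\ \sigma\in\mathbb R^N}\ \langle v_t,m\rangle+\frac\lambda N\sum_iq_i\sigma_i\quad\text{s.t.}\quad\|m\|\le1,\quad\langle D[i],m\rangle\ge\sigma_i-\kappa,\quad|\sigma_i|\le L\eta a_i\quad\forall i. \tag{4}$$
   - **(b)** Set $x_{t+1}=x_t-\eta m_t$. For every $i$, set $a_i\leftarrow a_i+1$ and
$$\ell_i\leftarrow\ell_i-\eta\big(\langle D[i],m_t\rangle-\sigma_{i,t}\big)+\tfrac12L\eta^2.$$
   - **(c)** Draw $\mathcal S_t$. Each active worker receives $x_t,x_{t+1}$ and returns $\nabla f_i(x_t)$, $\nabla f_i(x_{t+1})$ and $f_i(x_{t+1})$.
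   - **(d)** Set
$$h\leftarrow(1-p)\Big[h+\frac1S\sum_{i\in\mathcal S_t}(1+\lambda q_i)\big(\nabla f_i(x_{t+1})-\nabla f_i(x_t)\big)\Big].$$
   - **(e)** For $i\in\mathcal S_t$, set $q_i\leftarrow(q_i+f_i(x_{t+1})-\ell_i)_+$. Then set $\ell_i\leftarrow f_i(x_{t+1})$, $D[i]\leftarrow\nabla f_i(x_{t+1})$ and $a_i\leftarrow0$.
3. Output $\hat x=x_{\hat t}$, where $\hat t$ is uniform among the $\lceil T/2\rceil$ rounds with the smallest $\gamma_t$.

Ties are broken by any fixed rule. Step 1 takes at most $\tau(2+\ln N)$ rounds in expectation (Lemma A.1), in addition to the $T$ main rounds.

### 4.1 Relaxing the memorized constraints

A gradient of age $a_i$ is within $L\eta a_i$ of the current one. The variable $\sigma_i$ can absorb this error, so every direction feasible in (2) is feasible in (4). A small value of (4) therefore certifies stationarity, however large the multipliers are.

### 4.2 Keeping a ledger of forgetting

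The relaxation could harm a straggler in every round. When that worker returns, the server adds the difference between its true and predicted loss to its debt. The objective of (4) then favors directions that protect indebted workers. The amount charged in one round is at most $L\eta^2(2a_i+1)$ in absolute value, whatever the size of $\nabla f_i$. This is why no heterogeneity bound is needed.

## 5. Convergence Results for GradMA-L

We keep only the first two of the five assumptions of [1].

**Assumption 1 (Initial gap).** $f(x_0)-\inf f\le\Delta$ for a known $\Delta>0$.

**Assumption 2 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

For $k\in[N]$, define
$$\Gamma_k=\min\Big\{1+\frac\tau{\sqrt k}\Big(1+\sqrt{N\tau/T}\Big),\ \ \tau(2+\ln N)\Big\}.$$
If $T\ge N^2/S$, then $\Gamma_k\le2\big(1+\frac N{S\sqrt k}\big)$.

**Theorem 1.** *Let Assumptions 1–2 hold. Let $T\ge1$, $\kappa\in[0,\infty]$, and let $\eta>0$ satisfy $3(1+\sqrt N/S)L\eta^2T\le\Delta$. Put*
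$$A=\frac{3\sqrt N}SL\eta^2T,\qquad Z=L\eta^2\sqrt{\tau^3T},\qquad\lambda=\frac\Delta{(A+5Z)^2}.$$
*Then Algorithm 1 satisfies*
$$\mathbb E\,\mathcal G_\kappa(\hat x)^2\le\Big(\frac{24\Delta}{\eta T}\Big)^2,\qquad \mathbb E\,\mathcal F_k\le\eta T\big(\kappa+23\,\Gamma_kL\eta\big)\quad\text{for every }k\in[N].$$

Choosing the parameters for a given budget yields our replacement for (1).

**Corollary 1.** *Fix $k\in[N]$ and $\delta\in(0,\infty]$. In Theorem 1, set*
$$\Lambda=3\Big(1+\frac{\sqrt N}S\Big)+46\,\Gamma_k\frac\Delta\delta,\qquad\eta=\sqrt{\frac\Delta{\Lambda LT}},\qquad\kappa=\frac\delta{2\eta T}.$$
*Then $\mathbb E\mathcal F_k\le\delta$, $\ \mathbb E\,\mathcal G_\kappa(\hat x)^2\le576\Lambda L\Delta/T$, and*
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{576\,\Lambda L\Delta}T+\mathbb E\,\mathcal E(\hat x)^2. \tag{5}$$
*If $\|\nabla f_i-\nabla f\|\le\rho$ everywhere for all $i$, the last term may be replaced by $(48\rho\Delta/\delta)^2$. If $\delta=\infty$, it may be dropped without any further assumption.*

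The proofs are in Appendix A. The case $\delta=\infty$ recovers the known optimal rate, and the new content is the case of finite $\delta$. For example, when $T\ge N^2/S$, keeping the average forgetting below $\Delta$ changes the $1/T$ term by only a constant factor.

The floor in (5) cannot be removed, and the original algorithm can stall at it.

**Proposition 1.** *Let $N$ be even and $0<s\le\min\{\rho/2,\sqrt{L\Delta}\}$. There is an instance satisfying Assumptions 1–2, with $\|\nabla f_i-\nabla f\|\le\rho$ and $\mathcal E\le s$ everywhere, on which the following hold.*

1. *GradMA with full participation and full memory has $\|\nabla f(x_t)\|=s$ for all $t$, for any learning rates, momentum parameters and $I$.*
2. *Any $\hat x$ with $\|\nabla f(\hat x)\|<s$ has $\mathcal F^{\rm out}_k\ge\rho\Delta/(8s)$ for all $k$. Hence, if $s\le\rho\Delta/(16\delta)$, every algorithm with $\mathbb E\mathcal F_k^{\rm out}\le\delta$ has $\mathbb E\|\nabla f(\hat x)\|^2\ge s^2/2$.*

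We turn to the rate. A *$(T,I)$-algorithm* receives all local values and gradients at $x_0$ for free. Each of its $T$ rounds has $I$ stages. In a stage, it asks every active worker for its value and gradient at one point. The points and the output may depend arbitrarily on all earlier information and on random bits. Algorithm 1 is a $(T,2)$-algorithm.

**Theorem 2.** *There is a universal $c>0$ with the following property. Let $N\ge2$, $S,k\in[N]$, $0<\delta\le N\Delta/k$ and $0<\epsilon^2\le cL\Delta$. Suppose that $K:=L\Delta^2/(\delta\epsilon^2)\ge\sqrt k/c$. If a $(T,I)$-algorithm achieves*
$$\mathbb E\,\mathcal G_0(\hat x)^2\le\epsilon^2\quad\text{and}\quad\mathbb E\,\mathcal F_k^{\rm out}\le\delta$$
*on all instances satisfying Assumptions 1–2, in all dimensions, then*
$$T\ge\frac cI\Big(1+\frac N{S\sqrt k}\Big)K.$$

Proposition 1 and Theorem 2 are proved in Appendix B. Together with Corollary 1, Theorem 2 determines the round complexity.

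**Corollary 2.** *Under the parameter conditions of Theorem 2, suppose also that $\delta\le\Delta$ and $K\ge N\sqrt k$. For any fixed $I\ge2$, the minimax number of rounds is*
$$\Theta\left(\Big(1+\frac N{S\sqrt k}\Big)\frac{L\Delta^2}{\delta\epsilon^2}\right).$$

Protecting the average worker thus costs a factor $1+\sqrt N/S$, and protecting every worker costs $N/S$. The speedup in $S$ is linear up to $S=N/\sqrt k$ and stops there.

## 6. Conclusions

A gradient-memory method can converge at rate $O(1/T)$ with a forgetting guarantee, under smoothness and a finite initial gap alone. Its trade-off between stationarity, forgetting and participation is optimal at high accuracy.

The result has limits. GradMA-L stores one vector per worker, needs an initial pass over the workers, uses exact evaluations, and sends twice as many vectors per round as GradMA. We have not tested it empirically. The lower bound allows unrestricted heterogeneity and is shown to be tight only for constant $I$. For $T<N^2/S$, we do not know whether the extra term in $\Gamma_k$ is necessary.

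## Appendix

### A. Convergence Proof of GradMA-L

A subscript $t$ on a stored quantity denotes its value at the start of round $t$. For a family $y=(y_i)_{i\le N}$ of scalars or vectors, write $\bar y=\frac1N\sum_iy_i$ and $\|y\|_N^2=\frac1N\sum_i\|y_i\|^2$. For a random scalar or vector $X$, write $\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2}$. Steps 2–3 have finitely many possible outcomes, so all their moments are finite.

Define
$$r_{i,t}=\nabla f_i(x_t)-D_t[i],\qquad w_{i,t}=1+\lambda q_{i,t},\qquad R_{i,t}=w_{i,t}r_{i,t},\qquad e_t=h_t-\bar R_t.$$
Since $D_t[i]=\nabla f_i(x_{t-a_{i,t}})$ and each step has length at most $\eta$,
$$\|r_{i,t}\|\le L\eta a_{i,t}. \tag{6}$$

**Lemma A.1.** *For all $i,t$ and integers $j\ge1$, we have $\mathbb E(a_{i,t}+1)^j\le j!\,\tau^j$. Both $\mathbb E\max_i(a_{i,t}+1)$ and the expected length of Step 1 are at most $\tau(2+\ln N)$.*

*Proof.* We have $\Pr(a_{i,t}+1>n)\le(1-p)^n$. Hence $a_{i,t}+1$ is stochastically dominated by a geometric variable $G$ of mean $\tau$, and
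$$\mathbb EG^j\le\mathbb E[G(G+1)\cdots(G+j-1)]=j!\,\tau^j.$$
Each of the other two variables exceeds $n$ with probability at most $\min\{1,N(1-p)^n\}$. Summing over $n\ge0$ gives at most $\lceil\tau\ln N\rceil+\tau\le\tau(2+\ln N)$. ∎

**Lemma A.2.** *Let $W=\max_{t<T}(\mathbb E\|w_t\|_N^2)^{1/2}$. Then $\eta T\|e_t\|_{\mathbb E}\le AW$ for all $t<T$.*

*Proof.* Put $Y_{i,t}=w_{i,t}(\nabla f_i(x_{t+1})-\nabla f_i(x_t))$ and $y=L\eta W$, so that $\mathbb E\|Y_t\|_N^2\le y^2$. Both $Y_t$ and $R_t$ are determined before $\mathcal S_t$ is drawn. A worker's weight and stored gradient change only when it is sampled, so
$$R_{i,t+1}=\mathbf 1\{i\notin\mathcal S_t\}\,(R_{i,t}+Y_{i,t}). \tag{7}$$
Therefore $\nu_t=(\mathbb E\|R_t\|_N^2)^{1/2}$ satisfies
$$\nu_{t+1}\le\sqrt{1-p}\,(\nu_t+y)\le(1-p/2)\nu_t+y.$$
Since $\nu_0=0$, induction gives $\nu_t\le2y/p$.

Averaging (7) gives $\bar R_{t+1}=\bar R_t+\bar Y_t-\frac pS\sum_{i\in\mathcal S_t}(R_{i,t}+Y_{i,t})$. Subtracting this from the update of $h$, we obtain
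$$e_{t+1}=(1-p)e_t+\Big[\frac1S\sum_{i\in\mathcal S_t}(Y_{i,t}+pR_{i,t})-(\bar Y_t+p\bar R_t)\Big].$$
Given the past, the bracket has mean zero and second moment at most $\|Y_t+pR_t\|_N^2/S$. Thus
$$\mathbb E\|e_{t+1}\|^2\le(1-p)\,\mathbb E\|e_t\|^2+9y^2/S.$$
As $e_0=0$, it follows that $\mathbb E\|e_t\|^2\le9y^2/(pS)=9Ny^2/S^2$, which is the claim. ∎

**Lemma A.3.** *For every $t<T$, we have $\gamma_t\ge0$ and $\mathcal G_\kappa(x_t)\le\gamma_t+\|e_t\|$.*

*Proof.* By definition, $v_t=\nabla f(x_t)+e_t+\frac\lambda N\sum_iq_{i,t}r_{i,t}$. So the objective of (4) equals
$$\langle\nabla f(x_t)+e_t,m\rangle+\frac\lambda N\sum_iq_{i,t}\big(\langle r_{i,t},m\rangle+\sigma_i\big). \tag{8}$$
The point $(0,0)$ is feasible, which gives $\gamma_t\ge0$.

Let $m^*$ attain (2) at $x_t$, and put $\sigma_i^*=-\langle r_{i,t},m^*\rangle$. By (6), $|\sigma_i^*|\le L\eta a_{i,t}$. Moreover,
$$\langle D_t[i],m^*\rangle=\langle\nabla f_i(x_t),m^*\rangle+\sigma_i^*\ge\sigma_i^*-\kappa.$$
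Hence $(m^*,\sigma^*)$ is feasible. At this point the sum in (8) vanishes, so $\gamma_t\ge\mathcal G_\kappa(x_t)-\|e_t\|$. ∎

We next study the ledger. Put
$$P_{i,t}=f_i(x_t)-\ell_{i,t},\qquad b_{i,t}=q_{i,t}+P_{i,t},\qquad\Xi_i=2L\eta^2\Big(\sum_{t<T}(a_{i,t}+1)^3\Big)^{1/2}.$$
Here $P_{i,t}$ is the charge that the server has not yet observed.

**Lemma A.4.** *The following hold on every sample path, (a) for $t\le T$ and (b), (c) for $t<T$.*

- *(a)* $|P_{i,t}|\le L\eta^2a_{i,t}^2\le\Xi_i$.
- *(b)* $b_{i,t+1}^2\le b_{i,t}^2-2\eta q_{i,t}\big(\langle r_{i,t},m_t\rangle+\sigma_{i,t}\big)+4L^2\eta^4(a_{i,t}+1)^3$.
- *(c)* $f_i(x_{t+1})-f_i(x_t)\le\eta\kappa+\frac12L\eta^2+\min\{b_{i,t+1}-b_{i,t},\ L\eta^2(2a_{i,t}+1)\}$.

*Proof.* Define the charge of round $t$ by
$$\xi_{i,t}=f_i(x_{t+1})-f_i(x_t)+\eta\big(\langle D_t[i],m_t\rangle-\sigma_{i,t}\big)-\tfrac12L\eta^2. \tag{9}$$
By smoothness, $f_i(x_{t+1})-f_i(x_t)$ is within $L\eta^2/2$ of $-\eta\langle\nabla f_i(x_t),m_t\rangle$. Together with (6) and the bound on $\sigma_{i,t}$, this gives
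$$\xi_{i,t}+\eta\big(\langle r_{i,t},m_t\rangle+\sigma_{i,t}\big)\in[-L\eta^2,0],\qquad|\xi_{i,t}|\le L\eta^2(2a_{i,t}+1). \tag{10}$$

If $i\notin\mathcal S_t$, then $P_{i,t+1}=P_{i,t}+\xi_{i,t}$ and $b_{i,t+1}=b_{i,t}+\xi_{i,t}$. If $i\in\mathcal S_t$, then $P_{i,t+1}=0$ and $b_{i,t+1}=(b_{i,t}+\xi_{i,t})_+$. In both cases,
$$b_{i,t+1}\ge b_{i,t}+\xi_{i,t},\qquad b_{i,t+1}^2\le(b_{i,t}+\xi_{i,t})^2. \tag{11}$$

(a) If $a_{i,t}=n$, the ages in the preceding $n$ rounds were $0,\dots,n-1$. So $|P_{i,t}|\le L\eta^2\sum_{j<n}(2j+1)=L\eta^2n^2$. The second inequality follows from $4\sum_{j=1}^nj^3\ge n^4$.

(b) Dropping indices, $(b+\xi)^2=b^2+2q\xi+2P\xi+\xi^2$. Bound $2q\xi$ by (10), using $q\ge0$. By (a) and (10),
$$2P\xi+\xi^2\le L^2\eta^4\big(2a^2(2a+1)+(2a+1)^2\big)\le4L^2\eta^4(a+1)^3.$$
Now apply (11).

(c) Feasibility in (4) and definition (9) give $f_i(x_{t+1})-f_i(x_t)\le\eta\kappa+\frac12L\eta^2+\xi_{i,t}$. Bound $\xi_{i,t}$ by (11) or by (10). ∎

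**Lemma A.5.** *Let $X=\Delta+\frac12L\eta^2T+\eta\sum_{t<T}\|e_t\|+\frac\lambda2\|\Xi\|_N^2$. On every sample path,*
$$\eta\sum_{t<T}\gamma_t\le X,\qquad\frac\lambda2\max_{t\le T}\|b_t\|_N^2\le X.$$

*Proof.* Let $\Phi_t=f(x_t)+\frac\lambda2\|b_t\|_N^2$, so that $\Phi_0=f(x_0)$. Smoothness gives $f(x_{t+1})\le f(x_t)-\eta\langle\nabla f(x_t),m_t\rangle+\frac12L\eta^2$. Add $\lambda/2$ times the average of Lemma A.4(b), and use the expression (8) for $\gamma_t$. This yields
$$\Phi_{t+1}\le\Phi_t-\eta\gamma_t+\eta\|e_t\|+\tfrac12L\eta^2+\frac{2\lambda L^2\eta^4}N\sum_i(a_{i,t}+1)^3.$$
Summing and using Assumption 1, we get $\eta\sum_{s<t}\gamma_s+\frac\lambda2\|b_t\|_N^2\le X$ for every $t\le T$. Both terms on the left are nonnegative. ∎

Lemma A.2 bounds the estimation error by the debts, and Lemma A.5 bounds the debts by the estimation error. The next lemma solves this pair of inequalities.

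**Lemma A.6.** *Let $B=A+5Z$ and $Q=(\mathbb E\max_{t\le T}\|b_t\|_N^2)^{1/2}$. Under the conditions of Theorem 1,*
$$\mathbb E\|\Xi\|_N^2\le24Z^2,\qquad Q\le3.5B,\qquad\eta T\|e_t\|_{\mathbb E}\le5\Delta\ \ (t<T),\qquad\|X\|_{\mathbb E}\le8\Delta.$$

*Proof.* Lemma A.1 with $j=3$ gives the first bound. With $j=6$ and Minkowski's inequality, it also gives
$$\big(\mathbb E\|\Xi\|_N^4\big)^{1/2}\le4\sqrt{720}\,Z^2\le108Z^2.$$

By Lemma A.4(a), $q_{i,t}\le|b_{i,t}|+\Xi_i$. Hence $W\le1+\lambda(Q+5Z)$. The step condition gives $\frac12L\eta^2T+A\le\Delta$, and by definition $\Delta=\lambda B^2$. Lemmas A.2 and A.5 therefore imply
$$\frac\lambda2Q^2\le\mathbb EX\le2\Delta+\lambda AQ+\lambda(5AZ+12Z^2)\le\lambda\Big(\frac52B^2+BQ\Big).$$
It follows that $Q\le(1+\sqrt6)B\le3.5B$.

Since $5AZ\le B^2/4$, we obtain $AW\le A+3.75\Delta\le5\Delta$. Lemma A.2 then gives the third bound. Finally, by Minkowski's inequality and $\lambda Z^2\le\Delta/25$,
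$$\|X\|_{\mathbb E}\le\Delta+\tfrac12L\eta^2T+A+3.75\Delta+54\lambda Z^2\le8\Delta.\qquad∎$$

**Proof of Theorem 1.** All $\gamma_t$ are nonnegative, and at least $T/2$ of them are at least $\gamma_{\hat t}$. By Lemma A.5, $\gamma_{\hat t}\le2X/(\eta T)$. Given the trajectory, each index is selected with probability at most $2/T$, so
$$\mathbb E\|e_{\hat t}\|^2\le\frac2T\sum_{t<T}\mathbb E\|e_t\|^2.$$
Lemmas A.3 and A.6 now give
$$\|\mathcal G_\kappa(\hat x)\|_{\mathbb E}\le\frac{(16+5\sqrt2)\Delta}{\eta T}\le\frac{24\Delta}{\eta T}.$$

For the forgetting bound, sum Lemma A.4(c) over the rounds from $s$ to $t-1$. Since $-b_{i,s}\le|P_{i,s}|\le\Xi_i$, we obtain
$$F_{i,t}\le\eta T\kappa+\tfrac12L\eta^2T+|b_{i,t}|+\Xi_i.$$
By Cauchy–Schwarz, $\mathrm{top}_k(y)\le\sqrt{N/k}\,\|y\|_N$. Using $Q+5Z\le4.5B$, we get
$$\mathbb E\mathcal F_k\le\eta T\kappa+\tfrac12L\eta^2T+4.5\sqrt{N/k}\,B=\eta T\kappa+L\eta^2T\Big[\frac12+\frac{4.5\,\tau}{\sqrt k}\Big(3+5\sqrt{N\tau/T}\Big)\Big].$$
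This proves the bound with the first term in the definition of $\Gamma_k$.

The other alternative in Lemma A.4(c) gives $\mathcal F_k\le\eta T\kappa+2L\eta^2\sum_{t<T}\max_i(a_{i,t}+1)$. By Lemma A.1, this proves the bound with the second term. ∎

**Proof of Corollary 1.** We have $L\eta^2T=\Delta/\Lambda$, so Theorem 1 applies. It gives $\mathbb E\mathcal F_k\le\delta/2+23\Gamma_k\Delta/\Lambda\le\delta$ and the stated bound on $\mathcal G_\kappa$. Inequality (5) follows from (3) and $\mathcal G_0\le\mathcal G_\kappa$. If $\delta=\infty$, then $\mathcal G_\kappa=\|\nabla f\|$.

Under the heterogeneity bound, the vector of length $\min\{1,\kappa/\rho\}$ along $\nabla f(x)$ is feasible in (2). Hence $\|\nabla f\|^2\le(1+\rho^2/\kappa^2)\,\mathcal G_\kappa^2$. It remains to note that $\frac\rho\kappa\cdot\frac{24\Delta}{\eta T}=\frac{48\rho\Delta}\delta$. ∎

### B. Proofs of the Lower Bounds

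Throughout, $x_0=0$. For $s,U>0$, define a ramp $\varphi_{s,U}:\mathbb R\to\mathbb R$ by
$$\varphi_{s,U}(0)=0,\qquad\varphi_{s,U}'(u)=-\min\{s,\ (s-L(u-U))_+\}.$$
It is $L$-smooth, has slope $-s$ on $(-\infty,U]$, and has infimum $-sU-s^2/(2L)$.

**Proof of Proposition 1.** Take $d\ge N$, as the memory condition of [1] requires. Let $\mathbf e$ be a unit vector, $u=\langle\mathbf e,x\rangle$ and $U=\Delta/(2s)$. Give half of the workers the loss $\varphi_{s,U}(u)+\rho u$, and the other half $\varphi_{s,U}(u)-\rho u$. Then $f=\varphi_{s,U}(u)\ge-\Delta$, the heterogeneity is $\rho$, and $\mathcal E\le\|\nabla f\|\le s$. All gradients of the first half are positive multiples of $\mathbf e$, and all gradients of the second half are negative multiples.

(1) A GradMA worker projects its gradient so that it has nonnegative inner product with three vectors: its preceding gradient, $\nabla f_i(x_t)$, and its displacement from $x_t$. In the first local step, the gradient already satisfies these constraints. After that step the displacement is $-\eta_l\nabla f_i(x_t)$, so the feasible set is $\mathbf e^\perp$ and all later local steps are zero.

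Each worker therefore uploads $\eta_l\nabla f_i(x_t)$. The server's memory then contains both positive and negative multiples of $\mathbf e$, so its feasible set is also $\mathbf e^\perp$. By induction, its momentum is parallel to $\mathbf e$ and is projected to zero. Hence $x_t=0$ for all $t$.

(2) If $\|\nabla f(\hat x)\|<s$, then $\langle\mathbf e,\hat x\rangle>U$. Half of the losses have then increased by at least $(\rho-s)U\ge\rho\Delta/(4s)$, so $\mathcal F_k^{\rm out}\ge\rho\Delta/(8s)$. If $s\le\rho\Delta/(16\delta)$, this is at least $2\delta$. By Markov's inequality, the event has probability at most $1/2$. ∎

For Theorem 2 we use two known results. In both, a query returns a value and a gradient, algorithms may be randomized, and they must work in every dimension. There are universal constants $c_0>0$ and $\alpha\in(0,1/2]$ such that the following hold whenever $0<\theta^2\le c_0L'\Delta'$.

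**Fact B.1** ([9, Theorem 3.1]). *Consider sums $g=\frac1n\sum_{i\le n}g_i$ with $L'$-smooth components and $g(0)-\inf g\le\Delta'$. An algorithm that finds $z$ with $\|\nabla g(z)\|\le\theta$, with probability at least $1-\alpha$ on every such sum, needs at least $c_0\sqrt n\,L'\Delta'/\theta^2$ component queries.*

The cited theorem assumes $n\ge n_0$ for a universal $n_0$. For smaller $n$, let every component equal the mean of an $n_0$-component instance. One query is then simulated by $n_0$ queries, which changes only $c_0$.

**Fact B.2** ([10, Theorem 4], first-order case). *Fix any batch size. An algorithm that achieves $\mathbb E\|\nabla g(z)\|\le\theta$ for every $L'$-smooth $g$ with $g(0)-\inf g\le\Delta'$ needs at least $c_0L'\Delta'/\theta^2$ sequential batches of queries.*

The reduction places a finite sum on about $k$ workers, while the other workers pull in a direction that harms them. Set
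$$\beta=\frac3\alpha,\qquad\epsilon_1=\sqrt\beta\,\epsilon,\qquad n=\min\{k,\lfloor N/2\rfloor\},\qquad U=\frac\Delta{16\epsilon_1},\qquad\zeta=\frac{8\beta\delta}U.$$
Note that $k/3\le n\le k$. Let $g_1,\dots,g_n$ be $(L/2)$-smooth functions whose mean $g$ satisfies $g(0)-\inf g\le\delta/4$. Put
$$M=\sqrt n\,\Big(\max_i\|\nabla g_i(0)\|+LU\Big),\qquad\chi(u,z)=\zeta\Big(\sqrt{U^2/4+u^2+\|z\|^2}-U/2\Big).$$
For $x=(u,z,y)$ with $u\in\mathbb R$ and $y\in\mathbb R^n$, define
$$f_i(x)=\begin{cases}g_i(z)+\chi(u,z)+M\big(y_i-\frac1n\sum_{j\le n}y_j\big),&i\le n,\\[2pt]\varphi_{4\epsilon_1,U}(u),&i>n.\end{cases} \tag{12}$$
The terms in $y$ cancel in $f$. Their role is to force nearly equal multipliers on the first $n$ workers.

**Lemma B.3.** *If $c$ in Theorem 2 is small enough, then (12) satisfies Assumptions 1–2. Moreover, if $\hat x=(\hat u,\hat z,\hat y)$ satisfies $\mathcal G_0(\hat x)\le\epsilon_1$ and $\mathcal F_k^{\rm out}\le\beta\delta$, then $\|\nabla g(\hat z)\|\le3\zeta$.*

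*Proof.* The function $\chi$ is nonnegative, vanishes at $0$, and has $\|\nabla\chi\|\le\zeta$. Its smoothness constant is $2\zeta/U=4096\beta^2L/K$, which is at most $L/2$ for small $c$. So each $f_i$ is $L$-smooth. Using $\delta\le N\Delta/k$ and $\epsilon^2\le cL\Delta$,
$$f(0)-\inf f\le\frac nN\cdot\frac\delta4+4\epsilon_1U+\frac{8\epsilon_1^2}L\le\frac\Delta4+\frac\Delta4+\frac\Delta2=\Delta.$$

The mean loss increase of the first $n$ workers is $g(\hat z)-g(0)+\chi(\hat u,\hat z)$. It is at most $\frac kn\mathcal F_k^{\rm out}\le3\beta\delta$. Hence $\chi(\hat u,\hat z)\le4\beta\delta=\zeta U/2$, which implies $\|(\hat u,\hat z)\|\le U$. In particular, the ramp has slope $-4\epsilon_1$ at $\hat u$, and $\big(\sum_{i\le n}\|\nabla g_i(\hat z)\|^2\big)^{1/2}\le M$.

By (3), there are weights $\omega_i\ge1/N$ with $\|\sum_i\omega_i\nabla f_i(\hat x)\|\le\epsilon_1$. Let $\omega=\sum_{i\le n}\omega_i$. The $u$-coordinate of this vector is at least $-\epsilon_1$. Since $\sum_{i>n}\omega_i\ge1/2$, it is also at most $\omega\zeta-2\epsilon_1$. Therefore $\epsilon_1/\omega\le\zeta$.

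Put $\pi_i=\omega_i/\omega$ for $i\le n$. Dividing the $z$-block and the $y$-block by $\omega$ gives
$$\Big\|\sum_{i\le n}\pi_i\nabla g_i(\hat z)\Big\|\le2\zeta,\qquad M\Big\|\pi-\frac1n\mathbf 1\Big\|\le\zeta.$$
By Cauchy–Schwarz, $\|\nabla g(\hat z)\|\le2\zeta+M\|\pi-\frac1n\mathbf 1\|\le3\zeta$. ∎

**Proof of Theorem 2.** We apply the two facts with $L'=L/2$, $\Delta'=\delta/4$ and $\theta=4\zeta$. Then $L'\Delta'/\theta^2=K/(2^{21}\beta^3)$, so their hypothesis holds for small $c$. Write $c_1=c_0/(2^{21}\beta^3)$.

Given $g_1,\dots,g_n$, query each component at $0$, compute $M$, and simulate the $(T,I)$-algorithm on (12). A query to worker $i\le n$ costs one query to $g_i$, and all other queries are free. The expected number of queries after the first $n$ is at most $ITSn/N$. Abort if this number would exceed $\beta ITSn/N$.

By Markov's inequality applied to the full run, each of the following has probability at most $1/\beta=\alpha/3$: exceeding the query limit, $\mathcal G_0(\hat x)>\epsilon_1$, and $\mathcal F_k^{\rm out}>\beta\delta$. Lemma B.3 and Fact B.1 then give
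$$n+\beta ITSn/N\ge c_1\sqrt n\,K.$$
We have $n\le\sqrt n\sqrt k\le c\sqrt n\,K$. So for $c\le c_1/2$,
$$IT\ge\frac{c_1}{2\beta}\cdot\frac N{S\sqrt k}\,K. \tag{13}$$

Next take $g_1=\dots=g_n=g$, and simulate without aborting. This uses $IT+1$ batches of at most $N$ queries, and finds $\|\nabla g(\hat z)\|\le3\zeta$ with probability at least $1/2$. Run $J$ independent copies in parallel. With one more batch, select the point with the smallest gradient among their outputs and $0$.

Smoothness and the gap bound give $\|\nabla g(0)\|\le\sqrt{L\delta}$. The selected point therefore has expected gradient norm at most $3\zeta+2^{-J}\sqrt{L\delta}$. This is at most $4\zeta$ for some $J$ independent of the dimension. Fact B.2 gives $IT+2\ge c_1K$, so $IT\ge c_1K/2$ for small $c$. Averaging this bound with (13) proves the theorem. ∎

**Proof of Corollary 2.** The lower bound is Theorem 2. For the upper bound, take $T=\lceil C(1+\tau/\sqrt k)K\rceil$ with $C\ge1$. Since $K\ge N\sqrt k$, we have $T\ge N\tau$, and so $\Gamma_k\le2(1+\tau/\sqrt k)$.

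Since $\sqrt N/S\le\tau/\sqrt k$ and $\delta\le\Delta$, it follows that $\Lambda\le95(1+\tau/\sqrt k)\Delta/\delta$. With $C=576\cdot95$, Corollary 1 gives $\mathbb E\,\mathcal G_0(\hat x)^2\le\epsilon^2$ and $\mathbb E\mathcal F_k^{\rm out}\le\mathbb E\mathcal F_k\le\delta$. ∎
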